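# A Local Density Law for the Expected Regret of Gaussian Process Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The information rate of Gaussian process (GP) prediction is controlled by the expected log determinant of a random covariance matrix. This quantity is usually bounded through Mercer eigenvalues, which are then counted by Widom's theorem. We ask whether the expected log determinant obeys a law of Widom's type in its own right.**

**We show that it does, once Widom's integrand is replaced by the regret per unit volume under Poisson sampling. The resulting formula is a lower bound at every sample size. Its error has an explicit bound which needs no condition on tails, smoothness or bounded support. For radially nonincreasing covariate and spectral densities in $\mathbb R^d$, the formula is asymptotically exact if and only if it grows faster than $(\log n)^{d+1}$, the regret of a Gaussian kernel with Gaussian covariates. We deduce exact rates and constants for Matérn kernels with unbounded covariates, and determine when the eigenvalue bound has the wrong constant.**

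***Index Terms*—Gaussian process, heavy tails, information consistency, information gain, Poisson process, regret bound, Widom's theorem.**

## I. Introduction

Consider sequential prediction under log loss, with a GP prior of covariance function $K$ and covariates $x_1,\dots,x_n$ drawn independently from a density $\mu$ on $\mathbb R^d$. Suppose the negative log likelihood has curvature at most $c$. Seeger, Kakade and Foster [1] proved that the Bayesian strategy loses at most $\frac12\|f\|_K^2+\frac12R_n$ against any $f$ in the reproducing kernel Hilbert space, where

$$R_n=\log\det(I+c\mathbf K),\qquad \mathbf K=(K(x_i,x_j))_{i,j\le n}.$$

The information rate is therefore at most $(\|f\|_K^2+\mathrm E R_n)/2n$. For Gaussian noise of variance $1/c$ and $f$ drawn from the prior, $\frac12\mathrm ER_n$ is exactly the least average cumulative Kullback–Leibler risk of any strategy.

In [1], $\mathrm ER_n$ is estimated in two steps. First, Jensen's inequality gives

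$$\mathrm ER_n\le U_n:=\sum_s\log(1+cn\lambda_s),\tag{1}$$

where $\lambda_s$ are the eigenvalues of $K$ in $L_2(\mu)$. Second, for stationary $K$, Widom's theorem [2] counts these eigenvalues by a volume in position and frequency. Write $cK(x)=\int S(\xi)e^{2\pi i\xi^Tx}d\xi$. Widom's rule then replaces $U_n$ by

$$V_n:=\int J(n\mu(x))\,dx,\qquad J(t):=\int\log(1+tS(\xi))\,d\xi .\tag{2}$$

The first step ignores the fact that the sample consists of separate points. The second requires bounded support and a slowly decaying spectrum. For this reason [1] treats the Gaussian kernel by a separate calculation, and leaves Matérn kernels with unbounded covariates open.

We ask: *is the expected regret itself an integral of a function of the local sample density $n\mu(x)$, and if so, for which pairs $K,\mu$?* We identify a function $G$, different from $J$, for which $\mathrm ER_n\ge\int G(n\mu)$ always holds. For radially nonincreasing $\mu$ and $S$, the two sides are asymptotically equal precisely when they outgrow $(\log n)^{d+1}$. The Gaussian example of [1] thus marks the exact boundary of the law.

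Section II states the results. Section III decomposes the regret by density levels and derives the main theorem. Section IV treats specific kernels, and Section V discusses earlier work. The longer proofs are in the Appendices.

## II. Main Result

Throughout, $K$ is stationary, $S$ is even, nonnegative and bounded, and $\kappa=cK(0)=\int S\in(0,\infty)$. We write $|\Omega|$ for Lebesgue measure, $B_r$ for the open ball of radius $r$ about $0$, and $\omega_d=|B_1|$. The notation $a\sim b$ means $a/b\to1$.

Let $\Pi_\rho$ be a Poisson process with intensity $\rho$, so that $\Pi_t$ is homogeneous for constant $t$. Observe a GP with covariance $cK$ at the points of $\Pi_t$, in independent standard Gaussian noise, and let $v(x|\Pi_t)$ be the posterior variance at $x$. Define

$$g(t)=\mathrm E\log(1+v(0|\Pi_t)),\qquad G(t)=\int_0^tg(s)\,ds,\qquad W_n=\int G(n\mu(x))\,dx .\tag{3}$$

The function $G$ depends on $cK$ alone.

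Call a set $\Omega$ of finite measure *$M$-regular* if

$$|\partial\Omega+B_r|\le M\left(|\Omega|^{1-1/d}r+r^d\right)\quad\text{for all }r>0 .$$

Call a nonnegative integrable function $F$ *$M$-regular* if it is bounded and all sets $\{F>s\}$, $s>0$, are $M$-regular. Bounded radially nonincreasing functions are regular, with $M$ depending only on $d$. More generally, the level sets may be unions of a bounded number of convex bodies of bounded eccentricity. Finally, put

$$\Psi(u)=(1+u)^{1-1/d}\,(2d+\log(1+u)).$$

This function is increasing and concave on $[0,\infty)$, and $\Psi(u)=o(u)$ as $u\to\infty$.

**Theorem 1 (Local Density Law):** For every density $\mu$ and every $n$,

$$\mathrm ER_n\ge W_n .$$

If $\mu$ and $S$ are $M$-regular and $L=\log(e+n\|\mu\|_\infty\|S\|_\infty)$, then

$$\mathrm ER_n\le W_n+C(1+\kappa)^4L^{d+1}\,\Psi\!\left(W_n/L^{d+1}\right),\tag{4}$$

where $C$ depends only on $d$ and $M$. Under the same assumptions,

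$$0\le U_n-V_n\le CL^{d+1}\,\Psi\!\left(V_n/L^{d+1}\right).\tag{5}$$

For $d=1$, this gives $\mathrm ER_n=W_n+O((\log n)^3)$ for every regular pair, even when the regret is almost linear in $n$. Section IV-D shows that the order of the error in (4) is attained both for bounded and for large $W_n/L^{d+1}$.

**Theorem 2 (Range of Validity):** Let $\mu$ and $S$ be bounded and radially nonincreasing. Then

$$\mathrm ER_n\sim W_n\quad\Longleftrightarrow\quad W_n/(\log n)^{d+1}\to\infty .\tag{6}$$

If the condition on the right fails, then even $\limsup \mathrm ER_n/V_n>1$.

Sufficiency follows from (4), and necessity is proved in Appendix III. We will see that $V_n/(1+\kappa)\le W_n\le V_n$, so the condition can be checked on the explicit integral (2).

**Theorem 3 (Tightness of the Eigenvalue Bound):** Let $\mu$ and $S$ be regular, with $V_n/(\log n)^{d+1}\to\infty$. Then $\mathrm ER_n\sim U_n$ if and only if

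$$n\int_{\{\mu\le1/n\}}\mu(x)\,dx=o(V_n).\tag{7}$$

The left side of (7) is the expected number of covariates that fall where the sample density $n\mu$ is at most one.

## III. Decomposition of the Regret Term

Let $\varphi_x\in L_2(\mathbb R^d)$ have Fourier transform $S(\xi)^{1/2}e^{-2\pi i\xi^Tx}$, so that $\langle\varphi_x,\varphi_y\rangle=cK(x-y)$. We identify densities and point sets with measures. If $m$ is a finite measure plus a bounded density, put

$$A_m=\int\varphi_x\otimes\varphi_x\,dm(x),\qquad v(x|m)=\langle\varphi_x,(I+A_m)^{-1}\varphi_x\rangle .$$

For infinite point sets, $v$ is the decreasing limit over restrictions to balls. This agrees with the posterior variance in (3). We have $R_n=\log\det(I+A_m)$ for $m=\sum_i\delta_{x_i}$, and $U_n=\log\det(I+A_{n\mu})$.

Let $h(u)=u/(1+u)$. We use the following standard facts.

- **(F1)** $0\le v\le\kappa$, and $v(x|m)$ is nonincreasing and convex in $m$. For a constant density, $v(x|t)=J'(t)$.
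- **(F2)** $v(x|m+\delta_x)=h(v(x|m))$. For finite $m$, adding $\delta_x$ multiplies $\det(I+A_m)$ by $1+v(x|m)$.
- **(F3)** There are two variational formulas:
$$v(x|m)=\inf_\alpha\Big\{\Big\|\varphi_x-\int\alpha(y)\varphi_y\,dm(y)\Big\|^2+\int\alpha^2dm\Big\}=\sup_{\langle u,(I+A_m)u\rangle\le1}\langle\varphi_x,u\rangle^2 .$$
- **(F4)** For finite $m$, $\int v(x|m+m')\,dm(x)=\operatorname{tr}h(T)$, where $T$ is the operator on $L_2(m)$ with kernel $\langle\varphi_x,(I+A_{m'})^{-1}\varphi_y\rangle$.

We also use Mecke's formula [3]: a Poisson process $\Pi$ of intensity $m$ satisfies $\mathrm E\sum_{z\in\Pi}F(z,\Pi-\delta_z)=\int\mathrm EF(z,\Pi)\,dm(z)$ for $F\ge0$.

**Lemma 1:** Let $\rho=n\mu$, $\Omega_t=\{\rho>t\}$ and $\bar R_n=\mathrm E\log\det(I+A_{\Pi_\rho})$. Then

$$\bar R_n=\int_0^\infty\!\!\int_{\Omega_t}\mathrm E\log\big(1+v(x|\Pi_{\rho\wedge t})\big)\,dx\,dt,\qquad U_n=\int_0^\infty\!\!\int_{\Omega_t}v(x|\rho\wedge t)\,dx\,dt .$$

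*Proof:* Realize $\Pi_\rho$ as the projection of a unit rate Poisson process on $\{(x,t):0<t<\rho(x)\}$. Insert its points in order of increasing $t$, and apply (F2) and Mecke's formula. The points below level $t$ project to $\Pi_{\rho\wedge t}$, which gives the first identity. For the second, differentiate $\log\det(I+A_{\rho\wedge t})$, using $A_{\rho\wedge t}=\int_0^tA_{1_{\Omega_s}}ds$ in trace norm. ∎

Three estimates complete the analysis. The first removes the Poisson sample size.

**Lemma 2:** $0\le\mathrm ER_n-\bar R_n\le\kappa(1+\kappa)/4$.

The second bounds the effect of discarding the observations outside a set $\Omega$ in terms of the nonrandom quantity

$$D(t,\Omega)=\int_\Omega\big[v(x|t1_\Omega)-J'(t)\big]\,dx .$$

**Lemma 3:** For $t>0$ and $|\Omega|<\infty$,

$$\int_\Omega\Big[\mathrm E\log\big(1+v(x|\Pi_{t1_\Omega})\big)-g(t)\Big]dx\le2(1+\kappa)^3D(t,\Omega).$$

Lemma 3 compares differences. It therefore applies at low densities, where $g(t)$ and $J'(t)$ themselves differ by a constant factor.

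**Lemma 4:** Let $\Omega$ and $S$ be $M$-regular, $L\ge\log(e+t\|S\|_\infty)$ and $w=h(t\|S\|_\infty)$. Then, with $C=C(d,M)$,

$$tD(t,\Omega)\le CwL^d\,\Psi\!\left(\frac{t|\Omega|J'(t)}{wL^d}\right).$$

Lemmas 2 and 3 are proved in Appendix I, and Lemma 4 in Appendix II.

*Proof of Theorem 1:* We have $W_n=\int|\Omega_t|g(t)\,dt$ and $V_n=\int|\Omega_t|J'(t)\,dt$. Since $\rho\wedge t\le t$, Lemmas 1 and 2 with (F1) give $\mathrm ER_n\ge W_n$ and $U_n\ge V_n$.

Next, $\log(1+v)\ge v/(1+\kappa)$ and Jensen's inequality give $g\ge J'/(1+\kappa)$ and $\bar R_n\ge U_n/(1+\kappa)$. Replacing $c$ by $\varepsilon c$ decreases $R_n$, so

$$V_n\le(1+\kappa)W_n,\qquad \mathrm ER_n\ge\frac{U_{\varepsilon n}}{1+\varepsilon\kappa}\quad(0<\varepsilon\le1).\tag{8}$$

For the upper bounds, use $\rho\wedge t\ge t1_{\Omega_t}$. With $\Delta=\int_0^{n\|\mu\|_\infty}D(t,\Omega_t)\,dt$, Lemmas 1 and 3 give

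$$U_n-V_n\le\Delta,\qquad \bar R_n-W_n\le2(1+\kappa)^3\Delta .$$

On the range of integration, the measure $h(t\|S\|_\infty)\,dt/t$ has mass $L_0=\log(1+n\|\mu\|_\infty\|S\|_\infty)\le L$. Lemma 4 and the concavity of $\Psi$ yield

$$\Delta\le CL^dL_0\,\Psi\!\left(\frac{V_n}{L^dL_0}\right)\le CL^{d+1}\Psi\!\left(\frac{V_n}{L^{d+1}}\right).$$

This proves (5). Lemma 2, (8) and $\Psi((1+\kappa)u)\le(1+\kappa)\Psi(u)$ give (4). ∎

**Lemma 5:** If $S$ is regular, then $J/(1+\kappa)\le G\le J$ and $G(t)\le t\log(1+\kappa)$. Moreover, $G(t)\sim J(t)$ as $t\to\infty$.

*Proof:* The lower bound was shown above, and $g\le\log(1+\kappa)$ is clear. Let $\mu$ be uniform on a ball of volume $n/t$, with $t$ fixed. Then $L$ is constant, and

$$(n/t)G(t)=W_n\le\mathrm ER_n\le U_n\le(n/t)J(t)+o(n).$$

Hence $G\le J$. By (4), this choice also identifies $G(t)$ as the limiting regret per unit volume at density $t$.

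Fix $\eta>0$ and a ball on which $\|\varphi_y-\varphi_0\|^2\le\eta/2$. If the ball contains at least $2/\eta$ points, equal weights in (F3) give $v:=v(0|\Pi_t)\le\eta$. Thus $\Pr(v>\eta)$ decays exponentially in $t$, while $tJ'(t)$ is increasing. Since

$$g(t)\ge\frac{\mathrm E[v;\,v\le\eta]}{1+\eta}\ge\frac{J'(t)-\kappa\Pr(v>\eta)}{1+\eta},$$

we get $\liminf g/J'\ge1$. As $J(t)\to\infty$ and $G\le J$, the claim follows. ∎

*Proof of Theorem 3:* By Theorem 1 and (8), $\mathrm ER_n\sim W_n$ and $U_n\sim V_n$. Put $H_n(T)=n\int_{\{n\mu\le T\}}\mu$. If $H_n(T_0)=o(V_n)$ for one $T_0>0$, then the same holds for every $T$. Indeed, for $T>T_0$ and $n'=\lfloor nT_0/T\rfloor$ we have $H_n(T)\le(n/n')H_{n'}(T_0)$ and $V_{n'}\le V_n$.

By Lemma 5, for each $\varepsilon>0$ there is a $T$ with $0\le V_n-W_n\le\varepsilon V_n+\kappa H_n(T)$. So (7) is sufficient. Conversely, $J'(0)=\kappa>\log(1+\kappa)$ gives $J(t)-G(t)\ge\varepsilon_0t$ on some $[0,T_0]$, with $\varepsilon_0>0$. Hence $V_n-W_n\ge\varepsilon_0H_n(T_0)$, and (7) is necessary. ∎

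## IV. Applications to Information Rates

### A. Matérn Kernels, Unbounded Covariates

Take the Matérn kernel with smoothness $\nu$ and scale $\alpha$, normalized as in [1], and put $p=d/(2\nu+d)$. Then $S(\xi)\le A\|\xi\|^{-d/p}$, with asymptotic equality at infinity. By rescaling and dominated convergence, $J(t)\le\gamma t^p$ and $J(t)\sim\gamma t^p$. The constants are

$$A=\frac{c\,\Gamma(\nu+d/2)}{\pi^{d/2}\Gamma(\nu)(2\pi\alpha)^{2\nu}},\qquad\gamma=\frac{\pi\omega_dA^p}{\sin\pi p}.$$

By Lemma 5, $n^{-p}G(n\mu)$ converges pointwise to $\gamma\mu^p$ and is bounded by it. Theorem 1 therefore gives, for every regular $\mu$,

$$\lim_{n\to\infty}n^{-p}\,\mathrm ER_n=\gamma\int\mu(x)^p\,dx\ \in(0,\infty].\tag{9}$$

For regular densities this settles the problem left open in [1, Sec. IV-D]. The condition $\int\mu^p<\infty$ considered there is necessary and sufficient for $\mathrm ER_n=O(n^p)$. Under it, the information rate is $O(n^{-2\nu/(2\nu+d)})$, with no logarithmic factor.

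### B. Matérn Kernels, Heavy-Tailed Covariates

Let $\mu$ be regular with $\mu(x)\sim A_2\|x\|^{-d/q}$, where $0<q<1$. The Student-t densities of [1] have $q=d/(2\nu_2+d)$. For $q<p$, (9) applies. Otherwise,

$$\mathrm ER_n\sim\begin{cases}p\gamma\,\omega_d(A_2n)^p\log n,&q=p,\\[2pt] q\,\omega_d(A_2n)^q\displaystyle\int_0^\infty t^{-q-1}G(t)\,dt,&q>p.\end{cases}\tag{10}$$

To see this, write $W_n=\int|\{\mu>t/n\}|\,g(t)\,dt$. The measure $|\{\mu>y\}|$ is $O(y^{-q})$, is asymptotic to $\omega_d(A_2/y)^q$ as $y\to0$, and vanishes for large $y$. Since $g$ is nonincreasing and $G(t)\sim\gamma t^p$, we have $g(t)\sim p\gamma t^{p-1}$. For $q=p$, the integrand is asymptotic to $p\gamma\omega_d(A_2n)^p/t$ on $1\ll t\ll n$. For $q>p$, apply dominated convergence and integrate by parts.

For $q>p$, the bound $U_n$ satisfies (10) with $J$ in place of $G$. Its constant is strictly too large, because $G\le J$ everywhere and $G<J$ near zero.

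### C. Gaussian Kernel

Let $K(x)=e^{-b\|x\|^2}$. For polynomial tails, the second case of (10) holds for all $q\in(0,1)$, by the same proof. For $\mu(x)\propto\exp(-2a\|x\|^\theta)$, integration in (2) gives

$$V_n\sim\frac{\omega_d(b/\pi)^{d/2}\,\Gamma(1+d/\theta)}{(2a)^{d/\theta}\,\Gamma(2+d/2+d/\theta)}\,(\log n)^{1+d/2+d/\theta}.\tag{11}$$

The left side of (7) is $O((\log n)^{d/\theta})$. Hence $\mathrm ER_n$ has the asymptotics (11) for $\theta<2$, although both hypotheses of Widom's theorem fail. For $\theta\ge2$, Theorem 2 shows that it does not.

The case $\theta=2$ can be checked directly. The eigenvalues are proportional to $e^{-l\operatorname{arcosh}(1+a/b)}$, with multiplicity $\binom{l+d-1}{d-1}$ for $l\ge0$; see [4] and [1, App. II]. Summing them and using (1) and (8) gives

$$\mathrm ER_n\sim\frac{(\log n)^{d+1}}{(d+1)!\,[\operatorname{arcosh}(1+a/b)]^d},\qquad\frac{\mathrm ER_n}{V_n}\to\left[\frac{\sqrt{2a/b}}{\operatorname{arcosh}(1+a/b)}\right]^d>1 .\tag{12}$$

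### D. Sharpness of Theorem 1

By (12), the error $L^{d+1}$ is attained with $W_n/L^{d+1}$ bounded. At the other extreme, let $S=\kappa1_{[-1/2,1/2]^d}$ and let $\mu$ be uniform on a cube of volume $n$. Then $L$ is constant, and (4) gives $\mathrm ER_n-W_n=O(n^{1-1/d}\log n)$. Appendix IV proves the matching lower bound.

Some geometric assumption on $\mu$ is also needed. Take a Matérn kernel and $q\in(p,1)$. Let $\mu$ be the indicator of a union of balls with volumes proportional to $k^{-1/q}$, $k\ge1$, and total volume one. Place them so that $|K(x-x')|\le2^{-j-k}K(0)$ between balls $j\ne k$. Keeping one point per occupied ball leaves a diagonally dominant matrix, so each occupied ball contributes at least $\log(1+\kappa/2)$. Thus $\mathrm ER_n$ is at least of order $n^q$, whereas $\int\mu^p=1$ and $W_n=O(n^p)$.

## V. Conclusion

The expected regret of a stationary GP follows a local density law whose integrand comes from Poisson sampling. For radially nonincreasing pairs, the law holds exactly above the rate $(\log n)^{d+1}$. We do not have a closed form for $G$ in general, and we have not optimized the dependence of (4) on $\kappa$.

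Most earlier work concerns the eigenvalues, and hence $U_n$. On an interval, Widom [5] found that his rule changes form for exponentially decaying spectra, a precursor of Theorem 2. Unbounded supports are covered for power-type symbols by Birman and Solomyak [6] and by Dauge and Robert [7]. When $\mu$ and $S$ are both multiples of indicators, Lemma 4 corresponds to the eigenvalue estimates for time–frequency limiting of Landau and Widom [8] and of Kulikov and Dam Larsen [9], who also decompose by distance to the boundary; see also [10]. We claim no novelty for that case, nor for $U_n\ge V_n$, an inequality of Berezin's type [11]. By Theorem 3, even exact knowledge of $U_n$ need not give the leading term of $\mathrm ER_n$.

For finite samples, Janz, Akhavan and Tsybakov [12] determine the order of the worst-case log determinant on a cube. Their result already removes the logarithm from the bounded-support Matérn bound of [1]. Jin, Banerjee and Montúfar [13] treat random covariates under assumptions on the eigenfunctions. Le Gratiet and Garnier [14] let the noise variance grow with $n$. Local approximation by homogeneous sampling is familiar from spline smoothing [15] and geometric probability [16], and limits at a fixed sample density are known for Euclidean random matrices [17]. To our knowledge, the finite-sample comparison of $\mathrm ER_n$ with $W_n$, the criteria (6) and (7), and the heavy-tail constant in (10) are new.

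Among the tools, Jensen bounds on posterior variances go back to Opper and Vivarelli [18]. Leave-one-out comparisons of sample and population quantities appear in [19], and covariance tapering in [20].

## Appendix I

*Proof of Lemma 2:* Put $r_k=\mathrm ER_k$, $X=\sum_{i\le k}\delta_{x_i}$ and $Z=(I+A_X)^{-1}$. Let $x\sim\mu$ be independent of $X$. By (F2) and exchangeability,

$$0\le2r_k-r_{k-1}-r_{k+1}\le\frac1k\,\mathrm E\sum_i\big[v(x|X-\delta_{x_i})-v(x|X)\big]=\frac1k\,\mathrm E\sum_i\frac{\langle\varphi_x,Z\varphi_{x_i}\rangle^2}{1-v(x_i|X)} .$$

Each denominator is at least $1/(1+\kappa)$, by (F2). The numerators sum to $\langle\varphi_x,ZA_XZ\varphi_x\rangle\le\kappa/4$. The second difference of $k\log k$ is at least $1/k$. So $r_k$ is concave, and $r_k+\beta k\log k$ is convex for $\beta=\kappa(1+\kappa)/4$.

Now $\bar R_n=\mathrm Er_N$, with $N$ Poisson of mean $n$. Jensen's inequality gives

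$$0\le r_n-\bar R_n\le\beta\,\mathrm E[N\log(N/n)]\le\beta\,\mathrm E[N(N/n-1)]=\beta .\qquad∎$$

*Proof of Lemma 3:* Put $m=t1_\Omega$, $m'=t1_{\Omega^c}$ and $\Pi=\Pi_m$. Let $v_1=v(x|\Pi)$ and $v_0=v(x|\Pi+m')$. Applying Jensen's inequality to the points of $\Pi_t$ outside $\Omega$, we get

$$\mathrm E\log(1+v_1)-g(t)\le\mathrm E[v_1-v(x|\Pi_t)]\le\mathrm E[v_1-v_0]\le(1+\kappa)^2\,\mathrm E[h(v_1)-h(v_0)].\tag{13}$$

For $s\in[0,1]$, define

$$\psi_x=\big[sI+(1-s)(I+A_{m'})^{-1}\big]^{1/2}\varphi_x,\qquad k_s(x,y)=\langle\psi_x,\psi_y\rangle .$$

Then $\|\psi_x\|^2\le\kappa$. Let $T_s$ and $\mathbf K_s$ be the operators with kernel $k_s$ on $L_2(m)$ and $L_2(\Pi)$. By (F2), (F4) and Mecke's formula,

$$\int\mathrm E[h(v_1)-h(v_0)]\,dm=\mathrm E\operatorname{tr}[h(\mathbf K_1)-h(\mathbf K_0)],\qquad tD(t,\Omega)=\operatorname{tr}[h(T_1)-h(T_0)].\tag{14}$$

The kernel $k_1-k_0$ is positive semidefinite, so it equals $\sum_ie_i(x)e_i(y)$. Differentiation in $s$ gives

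$$\operatorname{tr}[h(T_1)-h(T_0)]=\int_0^1\sum_i\|(I+T_s)^{-1}e_i\|^2_{L_2(m)}\,ds,\tag{15}$$

and likewise for $\mathbf K_s$. We compare the two sums term by term.

Fix $s$ and $e=e_i$. Let $u=(I+T_s)^{-1}e$, so that $e(x)=u(x)+\langle\psi_x,\int u\psi\,dm\rangle$. Put

$$\zeta=\int u\psi\,dm-\int u\psi\,d\Pi .$$

The Poisson variance formula gives $\mathrm E\|\zeta\|^2\le\kappa\|u\|^2_{L_2(m)}$. Let $\Phi$ map $z$ to $(\langle\psi_x,z\rangle)_{x\in\Pi}$, so that $\mathbf K_s=\Phi\Phi^*$. On the points of $\Pi$ we have $e=(I+\mathbf K_s)u+\Phi\zeta$, and therefore

$$(I+\mathbf K_s)^{-1}e=u+(I+\Phi\Phi^*)^{-1}\Phi\zeta .$$

Here $\|(I+\Phi\Phi^*)^{-1}\Phi\|\le1/2$ and $\mathrm E\|u\|^2_{L_2(\Pi)}=\|u\|^2_{L_2(m)}$. By Minkowski's inequality,

$$\mathrm E\|(I+\mathbf K_s)^{-1}e\|_{L_2(\Pi)}^2\le(1+\sqrt\kappa/2)^2\|u\|^2_{L_2(m)}\le2(1+\kappa)\|u\|^2_{L_2(m)} .$$

Combining this with (13)–(15) proves the lemma. ∎

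## Appendix II
### Proof of Lemma 4

Constants depend only on $d$ and $M$. Put $F=h(tS)\le w$, and define $\sigma$ by $w\sigma^d=\int F=tJ'(t)$.

*Step 1: A taper of range $r$.* Let $j=d\lceil L\rceil$ and $a=r/\sqrt d$. Let $\chi(y)$ be proportional to $\prod_i\cos^j(\pi y_i/a)$ on $[-a/2,a/2]^d$ and zero elsewhere, with $\|\chi\|_2=1$. Then $p_r=\hat\chi^2$ is an even probability density. Its inverse Fourier transform $\chi*\chi$ vanishes outside $B_r$.

Each factor $\chi_1$ of $\chi$ has $j$ derivatives in $L_2(\mathbb R)$. On its support it is a sum of orthogonal exponentials with angular frequencies at most $\pi j/a$. Hence $\|\chi_1^{(j)}\|_2\le(\pi j/a)^j\|\chi_1\|_2$. For $Z\sim p_r$, this gives $\mathrm EZ_i^{2j}\le(j/2a)^{2j}$, so $\mathrm E\|Z\|^{2j}\le(dj/2r)^{2j}$. With $\delta=edj/2r\le CL/r$,

$$\mathrm E(\|Z\|/\delta)^{2j}\le e^{-2j}\le(1+t\|S\|_\infty)^{-2}.\tag{16}$$

*Step 2: The cost of tapering.* Put $S_r=S*p_r$ and $F_r=h(tS_r)$. Let $F^z(\xi)$ be the supremum of $F$ over $\xi+B_z$. Then $\{F^z>s\}\setminus\{F>s\}$ lies in $\partial\{F>s\}+B_z$. Integrating over $s\in(0,w)$, regularity and Jensen's inequality give

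$$\int(F^z-F)\le\beta(z):=Mw(\sigma^{d-1}z+z^d).$$

In particular, $\int(F(\xi-\zeta)-F(\xi))_+\,d\xi\le\beta(\|\zeta\|)$ for every $\zeta$.

The function $h$ is increasing and 1-Lipschitz, and $u-u'=(1+u)(1+u')(h(u)-h(u'))$. Splitting $S_r(\xi)=\mathrm ES(\xi-Z)$ at $\|Z\|=\delta$ therefore gives

$$F_r(\xi)\le F^\delta(\xi)+(1+t\|S\|_\infty)^2\,\mathrm E\big[(F(\xi-Z)-F(\xi))_+;\ \|Z\|\ge\delta\big].$$

For $z\ge\delta$ we have $\beta(z)\le\beta(\delta)(z/\delta)^{2j}$. Integrating and using (16),

$$\int F_r-\int F\le2\beta(\delta)\le Cw\big(\sigma^{d-1}L/r+(L/r)^d\big).\tag{17}$$

*Step 3: Interior points.* Suppose $x+B_r\subset\Omega$, and translate so that $x=0$. In (F3), choose $\alpha$ so that $t\alpha$ has Fourier transform $F_r*p_r$. This $\alpha$ vanishes outside $B_r$. By Plancherel's theorem and Jensen's inequality,

$$t\,v(x|t1_\Omega)\le\int\big[tS(1-F_r*p_r)^2+(F_r*p_r)^2\big]\le\int\big[tS_r(1-F_r)^2+F_r^2\big]=\int F_r .\tag{18}$$

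*Step 4: Arbitrary sets.* We show that every $E$ of finite measure satisfies

$$t\int_Ev(x|t1_E)\,dx\le|E+B_r|\int F_r .\tag{19}$$

Let $P,P'$ be multiplication by the indicators of $E$ and $E+B_r$. Let $T,T_r$ be the Fourier multipliers $tS,tS_r$. By (F4), the left side of (19) is $\operatorname{tr}h(PTP)$. The operator $PT_rP$ is the average of the unitary conjugates of $PTP$ by $e^{2\pi iZ^Tx}$. Since $\operatorname{tr}h$ is concave, $\operatorname{tr}h(PTP)\le\operatorname{tr}h(PT_rP)$.

The kernel of $T_r$ has range $r$, so $T_rP=P'T_rP$. Let $Q$ project onto the closure of the range of $T_r^{1/2}P$, and put $N=T_r^{1/2}QT_r^{1/2}$. Then $0\le N\le T_r$, $NP=T_rP$ and $N=P'NP'$. The min-max principle and the operator monotonicity of $h$ give

$$\operatorname{tr}h(PT_rP)=\operatorname{tr}h(PNP)\le\operatorname{tr}h(N)=\operatorname{tr}P'h(N)P'\le\operatorname{tr}P'h(T_r)P' .$$

The last trace is the right side of (19).

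*Step 5: Summation.* Put $\varrho=|\Omega|^{1/d}$, $r_0=L/\sigma$ and $u=(\varrho/r_0)^d$. This $u$ is the argument of $\Psi$ in the lemma.

Let $E=\Omega\cap(\partial\Omega+B_{r_0})$. By (F1), (19), (17) and regularity, $E$ contributes to $tD(t,\Omega)$ at most

$$C(\varrho^{d-1}r_0+r_0^d)\,w\sigma^d=CwL^d(u^{1-1/d}+1).$$

Next let $r=2^ir_0$ with $i\ge0$, and consider the points of $\Omega$ whose distance from $\partial\Omega$ lies in $[r,2r)$. Such points exist only if $r\le C\varrho$, and they have measure at most $C\varrho^{d-1}r$. By (17) and (18), they contribute at most

$$C\varrho^{d-1}r\cdot w\sigma^{d-1}L/r=CwL^du^{1-1/d}.$$

At most $C\log(2+u)$ values of $i$ occur. The total is at most $CwL^d\Psi(u)$. ∎

## Appendix III
### Necessity in Theorem 2

The idea is that, below the threshold, the GP can be extrapolated from $\{\rho>t\}$ into a surrounding shell of comparable volume. The following lemma converts this into excess regret.

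**Lemma 6:** For bounded integrable $\rho\ge0$,

$$\log\det(I+A_\rho)-\int J(\rho)\ge\int_0^\infty\!\!\int_{\{\rho\le t\}}\big[J'(t)-v(x|\rho\vee t)\big]\,dx\,dt,$$

and the integrand is nonnegative.

*Proof:* Nonnegativity is (F1). For a ball $B$, put $\rho_t=(\rho\vee t)1_B$ and

$$H(t)=\log\det(I+A_{\rho_t})-\log\det(I+A_{t1_B}).$$

Then $H(0)\le\log\det(I+A_\rho)$, and $H(t)=0$ for large $t$. For almost every $t$,

$$-H'(t)=\int_{B\cap\{\rho>t\}}v(x|t1_B)\,dx+\int_{B\cap\{\rho\le t\}}\big[v(x|t1_B)-v(x|\rho_t)\big]dx .$$

Both integrands are nonnegative. Integrate in $t$ and let $B\uparrow\mathbb R^d$. The operators converge strongly to $A_t$ and $A_{\rho\vee t}$, so Fatou's lemma gives the claim. ∎

Assume the condition in (6) fails. By (8), $\liminf V_n/(\log n)^{d+1}<\infty$. Write $\mathcal U(y)=U_{e^y}$ and $\mathcal V(y)=V_{e^y}$ for real $y$; the function $\mathcal V$ is increasing and convex. Let $r(y)$ and $s(y)$ be the radii of $\{\mu>e^{-y}\}$ and $\{S>e^{-y}\}$. Below, $\lesssim$ hides constants independent of the large parameter $\ell$.

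*Step 1: Choice of scale.* There are arbitrarily large $\ell$ with

$$\mathcal V(30\ell)\lesssim\ell^{d+1},\qquad\mathcal V(30\ell)\le30^{d+2}\,\mathcal V(\ell).\tag{20}$$

Indeed, take $y_k\to\infty$ along which the ratio $\mathcal V(y)/y^{d+1}$ is bounded. Starting at $y_k$, replace $y$ by $y/30$ as long as $\mathcal V(y)>30^{d+2}\mathcal V(y/30)$. Each replacement divides the ratio by at least 30. The ratio is bounded away from zero on any fixed interval $[Y,30Y]$, so for large $k$ the procedure stops above $30Y$. Take $\ell=y/30$ at the stopping point.

Both $\mu$ and $S$ are bounded below on a ball. Restricting one variable in (2) to that ball gives

$$\int_{\{\mu\le e^{-y}\}}\mu+\int_{\{S\le e^{-y}\}}S\lesssim e^{-y}\mathcal V(y).\tag{21}$$

Put $\bar r=r(10\ell)$ and $\bar s=s(10\ell)$. Restricting (2) to $B_{\bar r}\times B_{\bar s}$ gives $\mathcal V(30\ell)\gtrsim\ell(\bar r\bar s)^d$. Splitting (2) at the levels $e^{-2\ell}$ and using (21) gives

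$$\mathcal V(\ell)\lesssim\ell\,(r(2\ell)s(2\ell))^d+e^{-\ell}\mathcal V(2\ell).$$

The last term tends to zero. Together with (20), these bounds show that for a constant $\theta_0\in(0,1]$,

$$r(2\ell)\ge\theta_0\bar r,\quad s(2\ell)\ge\theta_0\bar s,\quad\bar r,\bar s\gtrsim1,\quad\bar r\bar s\lesssim\ell,\quad\mathcal V(30\ell)\lesssim\ell(\bar r\bar s)^d .\tag{22}$$

*Step 2: Good levels.* Put $\rho=e^{6\ell}\mu$ and $t=e^{6\ell-y}$, with $y\in[3\ell,4\ell]$. Call $y$ *good* if

$$r(y)-r(y')\le4\bar r(y-y')/\ell\quad\text{for all }y'\in[2\ell,y].$$

The maximal function of a measure of mass at most $\bar r$ on the line exceeds $\lambda$ on a set of measure at most $2\bar r/\lambda$ [21]. Applied to $dr$ on $[2\ell,4\ell]$, this shows that the good levels have measure at least $\ell/2$. For good $y$ and $0<\theta\le1$, the choice $y'=y-\theta\ell/4$ gives

$$\rho(z)>te^{\theta\ell/4}\quad\text{whenever }\|z\|<r(y)-\theta\bar r .\tag{23}$$

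*Step 3: Extrapolation.* We claim that there is a constant $\eta>0$ such that, as $\ell\to\infty$,

$$t\,v(x|\rho\vee t)\to0\quad\text{uniformly for good }y\text{ and }r(y)<\|x\|<r(y)+\eta\bar r .\tag{24}$$

By (F3), it suffices to bound $f(x)=\sqrt t\,\langle\varphi_x,u\rangle$ when $\langle u,(I+A_{\rho\vee t})u\rangle\le1$. For such $u$,

$$\hat f=\sqrt{tS}\,\hat u,\qquad\|u\|_2\le1,\qquad\int\max(1,\rho/t)f^2\le1 .$$

Write $f=f_1+f_2$, where $f_1$ carries the frequencies $\|\xi\|\le\bar s$. For large $\ell$, Cauchy–Schwarz with (20), (21) and $t\le e^{3\ell}$ gives $\|f_2\|_\infty\le e^{-3\ell}$. Also $\|\hat f_1\|_1\le\Lambda:=|B_{\bar s}|^{1/2}$, where $1\lesssim\Lambda\lesssim\ell^{d/2}$. Hence $f_1/\Lambda$ has Lipschitz constant $2\pi\bar s\lesssim\ell$. With $x_0=x/\|x\|$, the function

$$q(\zeta)=f_1\big((r(y)+\zeta\bar r)x_0\big)/\Lambda$$

is entire. By (22), $|q(\zeta)|\le e^{C_1\ell|\operatorname{Im}\zeta|}$ for a constant $C_1$.

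Fix $\eta\in(0,\theta_0)$ and let $\theta\in[\eta,\theta_0]$. Consider the ball of radius $\epsilon=e^{-\theta\ell/(16d)}$ about $(r(y)-\theta\bar r)x_0$. For large $\ell$, (23) with $\theta/2$ gives $\rho/t>e^{\theta\ell/8}$ on this ball. So the ball contains a point where $f^2\lesssim\epsilon^{-d}e^{-\theta\ell/8}=e^{-\theta\ell/16}$. Consequently $|q(-\theta)|\lesssim e^{-\theta\ell/32}+e^{-3\ell}+\ell\epsilon$, and for large $\ell$,

$$\log|q(-\theta)|\le-\theta\ell/(64d),\qquad\eta\le\theta\le\theta_0 .$$

For a bounded analytic function on a half-plane, the log modulus is at most the Poisson integral of its boundary values [21]. Apply this to $q(\zeta)e^{\pm iC_1\ell\zeta}$, and recall that $|q|\le1$ on the real axis. For $|\zeta|\le2\eta$ and $\theta\ge\eta$ we have $|\zeta+\theta|\le3\theta$. Thus

$$\log|q(\zeta)|\le\ell\,|\operatorname{Im}\zeta|\left(C_1-\frac{\log(\theta_0/\eta)}{576\pi d}\right),\qquad|\zeta|\le2\eta .$$

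Choose $\eta$ so that the bracket is at most $-1$. Averaging the subharmonic function $\log|q|$ over circles of radius $\eta$ gives $\log|q|\le-2\eta\ell/\pi$ on $[0,\eta]$. Therefore $|f(x)|\le\Lambda e^{-2\eta\ell/\pi}+e^{-3\ell}$, which proves (24).

*Step 4: The excess.* Since $t\ge e^{2\ell}$, we have $tJ'(t)\ge\frac12|B_{s(2\ell)}|\gtrsim\bar s^d\gtrsim1$. The shell in (24) lies in $\{\rho\le t\}$ and has volume $\gtrsim\bar r^d$. The good levels have measure at least $\ell/2$ with respect to $dt/t$. Lemma 6 therefore gives $\mathcal U(6\ell)-\mathcal V(6\ell)\gtrsim\ell(\bar r\bar s)^d$. By (22), there is a constant $\varepsilon_0>0$ with

$$\mathcal U(6\ell)\ge(1+\varepsilon_0)\mathcal V(6\ell).$$

Choose $\varepsilon\in(0,1)$ with $\varepsilon\kappa<\varepsilon_0$, and put $n=\lceil e^{6\ell}/\varepsilon\rceil$. By (8), $\mathrm ER_n\ge\mathcal U(6\ell)/(1+\varepsilon\kappa)$. Since $\log n=6\ell+O(1)$, convexity and (20) give

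$$V_n\le\mathcal V(6\ell)+O(1/\ell)\,\mathcal V(7\ell)=(1+o(1))\mathcal V(6\ell).$$

Hence $\limsup\mathrm ER_n/V_n\ge(1+\varepsilon_0)/(1+\varepsilon\kappa)>1$. As $W_n\le V_n$, Theorem 2 follows. ∎

## Appendix IV
### The Band-Limited Example

Here $S=\kappa1_{[-1/2,1/2]^d}$ and $n\mu=1_\Omega$, for a cube $\Omega$ of volume $n$. Lemmas 1 and 2 give

$$\mathrm ER_n-W_n\ge\frac1{1+\kappa}\int_0^1\!\!\int_\Omega\mathrm E\big[v(x|\Pi_{t1_\Omega})-v(x|\Pi_t)\big]dx\,dt .$$

Take a ball $B\supset\Omega$ and insert the points of $B\setminus\Omega$ level by level, as in Lemma 1. At level $s\le t$, the current process $\Pi$ has intensity $t1_\Omega+s1_{B\setminus\Omega}$. A new point $y$ lowers $v(x|\Pi)$ by at least $\langle\varphi_x,(I+A_\Pi)^{-1}\varphi_y\rangle^2/(1+\kappa)$.

Let $Y_{s,t}$ be the decreasing limit of $\mathrm E(I+A_\Pi)^{-1}$ as $B\uparrow\mathbb R^d$. Since $\mathrm EA_\Pi\le\kappa I$, Jensen's inequality gives $(1+\kappa)^{-1}I\le Y_{s,t}\le I$. Mecke's formula, Jensen's inequality and Fatou's lemma yield

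$$\mathrm ER_n-W_n\ge\frac1{(1+\kappa)^2}\int_0^1\!\!\int_0^t\!\!\int_\Omega\!\int_{\Omega^c}\langle\varphi_x,Y_{s,t}\varphi_y\rangle^2\,dy\,dx\,ds\,dt .$$

Let $P$ be multiplication by $1_\Omega$, let $Q$ project onto the frequency band, and put $Z=\kappa QY_{s,t}Q$. The inner double integral is $\frac12\|[P,Z]\|_{\mathrm{HS}}^2$. We have $(I-Q)[P,Z]Q=(I-Q)PQZ$, and $Z\ge h(\kappa)$ on the range of $Q$. Therefore

$$\|[P,Z]\|^2_{\mathrm{HS}}\ge h(\kappa)^2\|(I-Q)PQ\|_{\mathrm{HS}}^2=h(\kappa)^2\int_\Omega\!\int_{\Omega^c}\prod_i\frac{\sin^2\pi(x_i-y_i)}{\pi^2(x_i-y_i)^2}\,dy\,dx .$$

With $N=n^{1/d}$, the last integral equals $N^d-(N-\pi^{-2}\log N+O(1))^d$. This is of order $n^{1-1/d}\log n$, as claimed. ∎
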